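\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Graph}{Graph}
\DeclareMathOperator{\Int}{Int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{One Lagrange Process for All Pareto Points of Convex Polynomial Slater Programs: Degree Ten is the Sharp Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

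\begin{abstract}
We ask whether a single closed convex process, defined on the whole constraint space, can be a Lagrange multiplier at all the minimal points of a vector program. We consider programs over a polyhedron of $\R^n$, with componentwise orders and a Slater point, whose finitely many objectives and constraints are convex polynomials on $\R^n$. If the degrees are at most ten, the answer is affirmative: the intersection of the pointwise Lagrange processes has full domain and reproduces the upper image. Neither boundedness nor proper efficiency is assumed. In degree twelve, the next possible one, we give a counterexample. The same threshold governs Hoffman's error bound. Every consistent finite system of convex polynomial inequalities of degree at most ten has a global H\"older error bound, which is Lipschitz under Slater's condition, and both assertions fail in degree twelve.
\end{abstract}

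\noindent\textbf{AMS classification:} 90C29, 90C25, 90C31, 90C23

\section{Introduction and Main Results}

In scalar convex programming, one Lagrange multiplier removes the constraints at every solution. This feature is lost in vector programming. The classical rules first support a minimal point by a vector of weights, and the multiplier then changes with the weights; see \cite{SNT,Jahn}. Hamel and L\"ohne \cite{HL} recover the whole upper image, but they do so with a family of multipliers. Garc\'ia-Casta\~no and Melguizo Padial \cite{GM1} replaced linear operators by closed convex processes, arguing that set-valued multipliers suit problems whose optimal points form a set. Their Lagrange process $L_{y_0}$ preserves the weak minimality of a minimal point $y_0$, and it preserves minimality when $y_0$ is proper. In \cite{GM2} they dispensed with properness by means of pointed processes, and in \cite{GM3} they treated nonconvex programs. In all three works the process is built for one given point.

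Here we look for one process which serves the entire Pareto frontier. We require its domain to be the whole constraint space, since a process with empty values at infeasible points merely restates the constraint. If the feasible values are bounded below, the question is elementary (Remark~\ref{R:bounded}). This hypothesis often fails when an objective is linear and the feasible set is unbounded, as in mean--variance problems with short sales. The price of a constraint may then tend to infinity along the frontier.

The question is closely related to global error bounds, whose role in exact penalization of vector programs is known \cite{Ye}. Hoffman \cite{Hoffman} proved that the distance to the solution set of a consistent linear system is at most a constant times the residual. Robinson \cite{Robinson} obtained this for convex systems with a Slater point and a bounded solution set. Luo and Luo \cite{LL} removed boundedness for convex quadratic systems, and Wang and Pang \cite{WP} found a H\"older bound for such systems without a Slater point. Global bounds also hold for a single convex polynomial of any degree \cite{Yang,Li1}, and for systems of them under additional hypotheses \cite{Li2,Ngai}. On the other hand, an example of degree sixteen due to Shironin \cite{Shironin} (see also \cite{Li1}) shows that they fail for general convex polynomial systems. As far as we know, the degrees from four to fourteen were undecided.

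We determine the exact range of degrees for both problems. Recall that a nonaffine convex polynomial has even degree. The terms used below are defined in Section~\ref{S:prelim}.

\begin{theorem}\label{Main}
Let $\Omega\subset\R^n$ be a polyhedron, and let the components of $f:\R^n\to\R^p$ and $g:\R^n\to\R^m$ be convex polynomials on $\R^n$. Order $\R^p$ and $\R^m$ componentwise, and assume that $g(\hat x)<0$ for some $\hat x\in\Omega$. Let $L_*$ be the intersection of the Lagrange processes, at all the feasible values, of the program
\[
\text{Min } f(x)\ \text{ such that }\ x\in\Omega,\ g(x)\le 0. \tag*{$(P(0))$}
\]
\begin{itemize}
\item[(i)] If all the degrees are at most ten, then the closed convex process $L_*$ has full domain, and the set of values of the program
\[
\text{Min } f(x)+L_*(g(x))\ \text{ such that }\ x\in\Omega \tag*{$(D_{L_*})$}
\]
is exactly the upper image of $(P(0))$. In particular, the two programs have the same minimal points.
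\item[(ii)] If all the degrees are at most ten, then for every sufficiently large $\rho$ the minimal solutions of $(P(0))$ are exactly those of $f+\rho\max\{0,g_1,\dots,g_m\}(1,\dots,1)$ on $\Omega$. Moreover, the upper image is a Lipschitz function of the right-hand side near $0$ for the Hausdorff distance.
\item[(iii)] There is such a program of degree twelve, with four variables, four objectives and one linear constraint, for which no process with full domain is even a weak Lagrange multiplier at all the positive minimal points.
\end{itemize}
\end{theorem}

\begin{theorem}\label{MainEB}
Let $q_1,\dots,q_N$ be convex polynomials on $\R^n$ of degree at most ten. Put $r:=\max\{0,q_1,\dots,q_N\}$ and assume that $S:=\{x: r(x)=0\}$ is nonempty. Then there exist $C>0$ and $\tau\in(0,1]$ such that
\[
\dist(x,S)\le C\bigl(r(x)+r(x)^{\tau}\bigr)\quad\text{for all }x\in\R^n.
\]
If all the $q_j$ are negative at a common point, one can take $\tau=1$. In contrast, there is a system of degree twelve with such a point for which $r(x^k)\to0$ and $\dist(x^k,S)\to\infty$ along some sequence.
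\end{theorem}

The positive assertions rest on one property of convex polynomials of degree at most ten (Theorem~\ref{T:grad}): if the gradients at points $x^k$ tend to infinity with limit direction $\nu$, then $\ip{\nu}{x^k}\to+\infty$. This prevents the large gradients of different functions from cancelling each other. The number ten comes from a classification of the even monomials which can occur on the diagonal of the Hessian.

The two theorems are proved in separate pieces. Theorem~\ref{Main}~(i) is Theorem~\ref{T:ten}, assertion (ii) is Corollary~\ref{C:penalty}, and assertion (iii) is Theorem~\ref{T:twelve}. Theorem~\ref{MainEB} follows from Theorem~\ref{T:EB} and Example~\ref{E:EB}.

Section~\ref{S:prelim} fixes the terminology. Section~\ref{S:global} introduces $L_*$ in ordered normed spaces and characterizes when it has full domain. Section~\ref{S:grad}, the core of the paper, studies gradients of convex polynomials. Section~\ref{S:mult} contains the multiplier theorem and the counterexample. Finally, Section~\ref{S:EB} deals with error bounds.

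\section{Preliminaries and Notations}\label{S:prelim}

Let $X$, $Y$ and $Z$ be normed spaces, with $Y$ and $Z$ ordered by convex cones $Y_+$ and $Z_+$ having nonempty interior. We assume that $Y_+$ is pointed. We write $y\le y'$ if $y'-y\in Y_+$ and $y<y'$ if $y'-y\in\Int Y_+$, and likewise in $Z$. A point $y_0$ of a set $A\subset Y$ is \emph{minimal} if $A\cap(y_0-Y_+)=\{y_0\}$, and \emph{weak minimal} if no $y\in A$ satisfies $y<y_0$. It is \emph{positive minimal} if it minimizes on $A$ a continuous linear functional which is positive on $Y_+\setminus\{0\}$.

A \emph{process} is a set-valued map $L:Z\rightrightarrows Y$ whose graph is a cone. It is closed or convex when its graph is, and it has \emph{full domain} if $L(z)\ne\emptyset$ for all $z\in Z$.

We fix a convex set $\Omega\subset X$, a $Y_+$-convex map $f:\Omega\to Y$ and a $Z_+$-convex map $g:\Omega\to Z$. For $z\in Z$ we consider
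\[
\text{Min } f(x)\ \text{ such that }\ x\in\Omega,\ g(x)\le z. \tag*{$(P(z))$}
\]
Its set of feasible values is $W(z):=\{f(x):x\in\Omega,\ g(x)\le z\}$, and its \emph{upper image} is $W_{Y_+}(z):=W(z)+Y_+$. Its minimal points are those of $W(z)$, and the feasible points at which they are attained are its minimal solutions.

For a process $L$, the program $(D_L)$ consists in minimizing $f(x)+L(g(x))$ over $\Omega$. Its set of values is
\[
V(L):=\bigcup_{x\in\Omega}\bigl(f(x)+L(g(x))\bigr).
\]
Following \cite{GM1}, $L$ is a \emph{Lagrange multiplier} (resp.\ \emph{weak Lagrange multiplier}) at $y_0\in W(0)$ if $y_0$ is a minimal (resp.\ weak minimal) point of $V(L)$.

\begin{assumption}[Slater's condition]\label{A:Slater}
There exists $\hat x\in\Omega$ with $g(\hat x)<0$.
\end{assumption}

This is assumed for every program in the paper. We put $\hat z:=-g(\hat x)$ and fix $\hat y\in\Int Y_+$. For $y_0\in W(0)$, let $\mathcal S(y_0)$ be the set of nonzero pairs $(z^*,y^*)\in Z^*\times Y^*$, nonnegative on $Z_+$ and $Y_+$ respectively, such that
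\begin{equation}\label{eq:S}
y^*(y_0)\le y^*(f(x))+z^*(g(x))\quad\text{for all }x\in\Omega.
\end{equation}
Taking $x=\hat x$ shows that $y^*\ne0$, so that $y^*(\hat y)>0$. By the scalar multiplier theorem \cite[Section 8.3]{Luenberger}, if $y^*\neq0$ is nonnegative on $Y_+$ and attains its minimum over $W(0)$ at $y_0$, then $(z^*,y^*)\in\mathcal S(y_0)$ for some $z^*$. The \emph{Lagrange process} of \cite{GM1} at $y_0$ can be written as
\[
L_{y_0}(z)=\{y\in Y: z^*(z)\le y^*(y)\text{ for all }(z^*,y^*)\in\mathcal S(y_0)\}.
\]

On $\R^n$ we use the Euclidean norm and the canonical basis $e_1,\dots,e_n$, and $\one:=(1,\dots,1)$. A monomial $x^\alpha=x_1^{\alpha_1}\cdots x_n^{\alpha_n}$ \emph{occurs} in a polynomial if its coefficient is nonzero. It is \emph{even} if all the $\alpha_i$ are even. We use repeatedly that all norms on a space of polynomials of bounded degree are equivalent. The letter $C$ denotes positive constants which depend only on the fixed data.

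\section{The Global Lagrange Process}\label{S:global}

An individual process $L_{y_0}$ need not be a Lagrange multiplier even at $y_0$ \cite[Example 4.4]{GM1}. We show in this section that, when the upper image is closed, the intersection of all of them is a multiplier at every minimal point. What remains to be decided is the size of its domain.

\begin{definition}
The \emph{global Lagrange process} of $(P(0))$ is the closed convex process $L_*:Z\rightrightarrows Y$ given by
\[
\Graph(L_*):=\bigcap_{y_0\in W(0)}\Graph(L_{y_0}).
\]
We also put
\[
\kappa:=\sup\Bigl\{\frac{z^*(\hat z)}{y^*(\hat y)}: y_0\in W(0),\ (z^*,y^*)\in\mathcal S(y_0)\Bigr\}\in[0,\infty],
\]
with $\kappa:=0$ if there are no such pairs.
\end{definition}

\begin{proposition}\label{P:global}
The process $L_*$ has the following properties.
\begin{itemize}
\item[(i)] If $W_{Y_+}(0)$ is closed, then $V(L_*)=W_{Y_+}(0)$. In this case $(P(0))$ and $(D_{L_*})$ have the same minimal points.
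\item[(ii)] $L_*$ has full domain if and only if $\kappa<\infty$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Write $U:=W_{Y_+}(0)$. If $g(x)\le0$, then $Y_+\subset L_*(g(x))$. Hence $U\subset V(L_*)$.

Now take $y\notin U$. Since $U$ is closed and $\hat y\in\Int Y_+$, there is a least $t>0$ with $y+t\hat y\in U$. The convex set $U$ has interior points, so some $y^*\neq0$ attains its minimum over $U$ at the boundary point $y+t\hat y$. This functional is nonnegative on $Y_+$. Choose $y_0\in W(0)$ with $y_0\le y+t\hat y$. The minimum is also attained at $y_0$, and so $(z^*,y^*)\in\mathcal S(y_0)$ for some $z^*$. For $x\in\Omega$ and $w\in L_*(g(x))$ we obtain
\[
y^*(f(x)+w)\ge y^*(f(x))+z^*(g(x))\ge y^*(y_0)=y^*(y+t\hat y)>y^*(y).
\]
Thus $y\notin V(L_*)$. Finally, $W(0)$ and $U$ have the same minimal points because $Y_+$ is pointed.

(ii) If $w\in L_*(\hat z)$, choose $t>0$ with $w\le t\hat y$. Every pair in the definition of $\kappa$ satisfies $z^*(\hat z)\le y^*(w)\le t\,y^*(\hat y)$, and so $\kappa\le t$. Conversely, let $\kappa<\infty$ and $z\in Z$. Choosing $t>0$ with $z\le t\hat z$, we get $t\kappa\hat y\in L_*(z)$.
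\end{proof}

\begin{remark}\label{R:bounded}
Inequality \eqref{eq:S} at $\hat x$ gives $z^*(\hat z)\le y^*(f(\hat x)-y_0)$. Hence $\kappa<\infty$ whenever $W(0)$ has a lower bound in $Y$.
\end{remark}

Without a lower bound, $\kappa$ can be infinite for very simple nonpolynomial data.

\begin{example}
Let $\Omega=\R^2$, $f(x)=(-x_1,x_2)$ and $g(x)=\|x\|-x_2-1$, with the usual orders, $\hat x=0$ and $\hat y=\one$. For $s>0$, the point $(s,(s^2-1)/2)$ satisfies $g=0$ and is stationary for the convex function $sf_1+f_2+\frac12(s^2+1)g$. Hence $\kappa\ge (s^2+1)/(2s+2)$ for every $s>0$, and $L_*$ does not have full domain.
\end{example}

\section{Gradients of Convex Polynomials at Infinity}\label{S:grad}

This section proves the property of gradients announced in the introduction. We first find which even monomials can occur on the diagonal of the Hessian. Then we integrate the Hessian along a path adapted to a given sequence.

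\subsection{The Monomials of the Hessian}

We begin with three standard facts and include their short proofs. Estimates of the kind in Lemma~\ref{L:coef} are familiar from \cite{BNW}, and Lemma~\ref{L:even} rests on an observation in \cite{Reznick}. We call a convex polynomial $\varphi$ \emph{reduced} if $\varphi(0)=0$ and $\varphi(x)>0$ for $x\neq0$. In particular $\nabla\varphi(0)=0$.

\begin{lemma}\label{L:reduce}
Let $q$ be a convex polynomial on $\R^n$ and put $\varphi(x):=q(x)-q(0)-\ip{\nabla q(0)}{x}$. There is an orthogonal projection $\pi$ such that $\varphi=\varphi\circ\pi$ and $\varphi$ is reduced on the range of $\pi$. Moreover, $\|\nabla q(x^k)\|\to\infty$ if and only if $\|\pi x^k\|\to\infty$.
\end{lemma}

\begin{proof}
We have $\varphi\ge0$, so the zero set of $\varphi$ is convex. If it contains $v$, then it contains $[0,v]$, and hence $\R v$ because $\varphi$ is a polynomial. Thus it is a subspace. Let $\pi$ be the projection onto its orthogonal complement. A finite convex function which is constant on a line is constant on every parallel line, and so $\varphi=\varphi\circ\pi$.

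If $\pi x^k$ is bounded along a subsequence, then so is $\nabla q(x^k)$. Suppose now that $\|\pi x^k\|\to\infty$ and, along a subsequence, $\pi x^k/\|\pi x^k\|\to u$. By convexity, for every $t>0$,
\[
\liminf_k\|\nabla\varphi(x^k)\|\ge\liminf_k\frac{\varphi(\pi x^k)}{\|\pi x^k\|}\ge\frac{\varphi(tu)}{t}.
\]
The right-hand side tends to infinity with $t$, since $t\mapsto\varphi(tu)$ is a nonzero nonnegative polynomial with a multiple root at $0$.
\end{proof}

\begin{lemma}\label{L:coef}
Let $\psi=\sum c_\alpha x^\alpha$ be a convex polynomial on $\R^n$ of degree at most ten, with $\psi(0)=0$ and $\nabla\psi(0)=0$. For $\alpha\ne0$ and $r_1,\dots,r_n>0$ we have
\[
|c_\alpha|\,r^\alpha\le C\max\{\psi(\pm r_le_l):\alpha_l>0\},
\]
where $C$ depends only on $n$.
\end{lemma}

\begin{proof}
Set the variables with $\alpha_l=0$ equal to zero, and rescale the others so that $r_l=1$. On the convex hull of the remaining points $\pm e_l$, the polynomial lies between $0$ and the stated maximum. Equivalence of norms gives the result.
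\end{proof}

\begin{lemma}\label{L:even}
Let $P\ne0$ be a polynomial which is nonnegative on $\R^n$.
\begin{itemize}
\item[(i)] $P(x)\le C\max x^{2\beta}$ for all $x$, where the maximum is taken over the even monomials occurring in $P$.
\item[(ii)] Suppose that an even monomial $x^{2\beta}$ occurring in $P$ is positive along a sequence, and that all the other even monomials occurring in $P$ are $o(x^{2\beta})$ along it. Then $P(x)/x^{2\beta}$ tends to the coefficient of $x^{2\beta}$, and this coefficient is positive.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\gamma$ be a vertex of the convex hull of the exponents occurring in $P$. Choose $w$ such that $\gamma$ is the only maximizer of $\ip{w}{\cdot}$ among these exponents. The term with exponent $\gamma$ dominates $P(\pm t^{w_1},\dots,\pm t^{w_n})$ as $t\to\infty$, for every choice of signs. Hence $x^\gamma$ is even.

It follows that the modulus of each monomial occurring in $P$ is a weighted geometric mean of even monomials occurring in $P$. This gives (i). In (ii) it shows that every monomial of $P$ other than $x^{2\beta}$ is $o(x^{2\beta})$. The coefficient of $x^{2\beta}$ is nonzero, and it is a limit of nonnegative numbers.
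\end{proof}

Let $\varphi$ be a reduced convex polynomial on $\R^n$ of degree at most ten. We write $H_{ij}:=\partial_i\partial_j\varphi$, and we let $d_i\in\{2,4,6,8,10\}$ be the degree of $t\mapsto\varphi(te_i)$. We call an even monomial $x^{2\beta}$ \emph{regular} if $\beta=0$, or if there is an index $l$ with $\beta_l>0$ such that
\begin{equation}\label{eq:regular}
\frac1{d_l-1}+\sum_{j}\frac{2\beta_j}{d_j-1}\le1.
\end{equation}
We also set
\[
\mathcal P:=\{(a,c): d_a=8,\ d_c=4,\text{ and } x_a^4x_c^2\text{ occurs in }\varphi\}.
\]
The next lemma is the only place where the value ten matters.

\begin{lemma}\label{L:key}
With this notation, the following hold.
\begin{itemize}
\item[(i)] If $x^\alpha$ occurs in $\varphi$, then $\sum_j\alpha_j/d_j\le1$.
\item[(ii)] Every even monomial occurring in some $H_{ii}$ is either regular or equal to $x_a^2x_c^2$ with $(a,c)\in\mathcal P$.
\end{itemize}
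\end{lemma}

\begin{proof}
(i) Apply Lemma~\ref{L:coef} with $r_j=R^{1/d_j}$ and let $R\to\infty$.

(ii) Let $x^{2\beta}$ occur in $H_{ii}$. Then $x_i^2x^{2\beta}$ occurs in $\varphi$, and (i) gives
\begin{equation}\label{eq:twofifths}
\sum_j\frac{\beta_j}{d_j}\le\frac12-\frac1{d_i}\le\frac25.
\end{equation}
Suppose that $\beta\ne0$. The \emph{type} of $\beta$ is the list in which each $d_j$ is written $\beta_j$ times. The table below covers all the types allowed by \eqref{eq:twofifths}. Its second column gives the left-hand side of \eqref{eq:regular} when $d_l$ is the largest entry of the type.
\begin{center}
\begin{tabular}{ll}
\hline
Type & Left-hand side of \eqref{eq:regular}\\
\hline
one entry, at least $4$ & at most $3/3$\\
two entries, both at least $6$ & at most $5/5$\\
three entries, all at least $8$ & at most $7/7$\\
$(10,10,10,10)$ & $9/9$\\
$(4,10)$ & $2/3+3/9=1$\\
$(6,10,10)$ & $2/5+5/9=43/45$\\
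$(6,8,10)$ & $2/5+2/7+3/9=107/105$\\
$(4,8)$ & $2/3+3/7=23/21$\\
\hline
\end{tabular}
\end{center}
Only the last two types fail to be regular. We treat them by freezing one variable.

Suppose that $x^\alpha x_b^2$ occurs in $\varphi$, where $\alpha_b=0$ and $\sum_j\alpha_j\ge2$. For $T>0$ consider the convex polynomial
\[
\psi_T(x):=\varphi(x+Te_b)-\varphi(Te_b)-\ip{\nabla\varphi(Te_b)}{x}.
\]
Its coefficient of $x^\alpha$ is a polynomial in $T$ in which $T^2$ occurs. So this coefficient has modulus at least $T^2/C$ for large $T$. By Taylor's formula,
\[
\psi_T(\pm r_le_l)\le r_l^2\max_{|t|\le r_l}H_{ll}(te_l+Te_b).
\]
Lemmas~\ref{L:coef} and~\ref{L:even}~(i) therefore give, for large $T$ and all positive $r_l$,
\begin{equation}\label{eq:freeze}
T^2r^\alpha\le C\max\bigl\{r_l^{2u+2}\,T^{2v}:\ \alpha_l>0,\ x_l^{2u}x_b^{2v}\text{ occurs in }H_{ll}\bigr\}.
\end{equation}
By \eqref{eq:twofifths}, the pairs $(u,v)$ in this maximum satisfy $u/d_l+v/d_b\le2/5$.

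\emph{Type $(6,8,10)$.} Here $x^{2\beta}=x_b^2x_a^2x_j^2$ with $(d_b,d_a,d_j)=(6,8,10)$. The first inequality in \eqref{eq:twofifths} forces $d_i=10$; possibly $i=j$. We use \eqref{eq:freeze} with $x^\alpha=x_a^2x_j^2x_i^2$ and
\[
T=R^{19},\qquad r_a=R^{12},\qquad r_i=r_j=R^{10}.
\]
The left-hand side is $R^{102}$. For $l\in\{i,j\}$, the maximal admissible pairs $(u,v)$ are $(4,0)$, $(2,1)$ and $(0,2)$. They contribute $R^{100}$, $R^{98}$ and $R^{96}$. For $l=a$ they are $(3,0)$, $(1,1)$ and $(0,2)$, and they contribute $R^{96}$, $R^{86}$ and $R^{100}$. Letting $R\to\infty$ gives a contradiction, so this type does not occur.

\emph{Type $(4,8)$.} Here $x^{2\beta}=x_a^2x_c^2$ with $d_a=8$ and $d_c=4$, and \eqref{eq:twofifths} forces $d_i\ge8$. Suppose that $(a,c)\notin\mathcal P$. Then $x_a^2x_c^2$ does not occur in $H_{aa}$, and in particular $i\ne a$. We use \eqref{eq:freeze} with $b=c$, $x^\alpha=x_a^2x_i^2$ and
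\[
T=R^6,\qquad r_a=R^2,\qquad r_i=R.
\]
The left-hand side is $R^{18}$. For $l=i$, each pair $(u,v)$ is bounded by $(4,0)$ or $(1,1)$, which contribute $R^{10}$ and $R^{16}$. For $l=a$ the pair $(1,1)$ is absent. So each pair is bounded by $(3,0)$ or $(0,1)$, and both contribute $R^{16}$. This contradiction shows that $(a,c)\in\mathcal P$.
\end{proof}

\subsection{Limit Directions of the Gradient}

\begin{theorem}\label{T:grad}
Let $q$ be a convex polynomial on $\R^n$ of degree at most ten. If
\[
\|\nabla q(x^k)\|\to\infty\qquad\text{and}\qquad\frac{\nabla q(x^k)}{\|\nabla q(x^k)\|}\to\nu,
\]
then $\ip{\nu}{x^k}\to+\infty$.
\end{theorem}

\begin{proof}
The hypotheses pass to subsequences, so it suffices to obtain the conclusion along a subsequence. With the notation of Lemma~\ref{L:reduce}, $\nu$ is also the limit direction of $\nabla\varphi(\pi x^k)$, and it lies in the range of $\pi$. Hence we may assume that $q=\varphi$ is reduced and that $\|x^k\|\to\infty$.

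We choose coordinates adapted to the sequence. Take a limit direction of $x^k$ as the first basis vector. Repeat this with the components of $x^k$ orthogonal to it, and continue until the remainder vanishes along a subsequence. Completing the vectors found to an orthonormal basis, we obtain coordinates in which, for some $s$,
\begin{equation}\label{eq:flag}
x^k=(x^k_1,\dots,x^k_s,0,\dots,0),\qquad x^k_i>0,\qquad x^k_1\to\infty,\qquad \frac{x^k_{i+1}}{x^k_i}\to0\quad(i<s).
\end{equation}
We define $H_{ij}$, $d_i$ and $\mathcal P$ in these coordinates.

Call a point $x$ \emph{ordered} if $x_1\ge\dots\ge x_n\ge0$. For such a point put
\[
\Gamma_0(x):=\max\{1,x_1^{d_1-1},\dots,x_n^{d_n-1}\},\qquad
\Gamma(x):=\max\bigl(\{\Gamma_0(x)\}\cup\{x_a^3x_c^2:(a,c)\in\mathcal P\}\bigr).
\]
Both functions are nondecreasing in each coordinate. We join $0$ to $x$ by the segments
\[
\xi_j(t):=(x_1,\dots,x_{j-1},t,0,\dots,0),\qquad 0\le t\le x_j,\quad 1\le j\le n.
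\]
Since $\nabla\varphi(0)=0$, we have
\begin{equation}\label{eq:D}
\partial_i\varphi(x)=\sum_{j}D_{ij},\qquad\text{where}\quad D_{ij}:=\int_0^{x_j}H_{ij}(\xi_j(t))\,dt.
\end{equation}

\emph{Step 1: upper bounds at ordered points.} Let $x^{2\beta}$ be a regular monomial involving only $x_1,\dots,x_j$. We claim that
\begin{equation}\label{eq:regbound}
x_j\,x^{2\beta}\le\Gamma_0(x).
\end{equation}
For $\beta=0$ this holds because $d_j\ge2$. Otherwise take $l$ as in \eqref{eq:regular}. Then $x_j\le x_l$, and the bounds $x_i\le\Gamma_0(x)^{1/(d_i-1)}$ give $x_lx^{2\beta}\le\Gamma_0(x)$.

Similarly, $x_jx_a^2x_c^2\le\Gamma(x)$ if $(a,c)\in\mathcal P$ and $a\le j$. Monomials involving a variable of index greater than $j$ vanish at $\xi_j(t)$. Lemmas~\ref{L:even}~(i) and~\ref{L:key}~(ii) now yield
\[
x_jH_{ii}(\xi_j(t))\le C\,\Gamma(x)\qquad\text{for all $i$, $j$ and }0\le t\le x_j.
\]
Convexity gives $H_{ij}^2\le H_{ii}H_{jj}$. By the Cauchy--Schwarz inequality and \eqref{eq:D}, we conclude that
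\begin{equation}\label{eq:upper}
0\le D_{jj}\le C\,\Gamma(x),\qquad D_{ij}^2\le C\,\Gamma(x)D_{jj},\qquad\|\nabla\varphi(x)\|\le C\,\Gamma(x).
\end{equation}

From now on $x=x^k$ with $k$ large. We omit the index $k$ and write $\Gamma=\Gamma(x)$ and $\Gamma_0=\Gamma_0(x)$. Both tend to infinity.

\emph{Step 2: $D_{ij}=o(\Gamma)$ when $i<j$.} We may assume that $j\le s$. Fix $t\in[0,x_j]$. By \eqref{eq:flag}, the points $\xi_j(t)-\sigma x_ie_i$ with $0\le\sigma\le1/2$ are ordered, and their coordinates do not exceed those of $x$. By \eqref{eq:upper}, the polynomial
\[
\sigma\mapsto\partial_j\varphi(\xi_j(t)-\sigma x_ie_i)
\]
is bounded in modulus by $C\Gamma$ on $[0,1/2]$. By equivalence of norms, its derivative at $0$ satisfies a bound of the same form, that is, $x_i|H_{ij}(\xi_j(t))|\le C\Gamma$. Hence $|D_{ij}|\le C\Gamma x_j/x_i=o(\Gamma)$.

\emph{Step 3: along a subsequence, some index $j$ satisfies $x_j\to\infty$ and $\liminf D_{jj}/\Gamma>0$.} We may assume that $\Gamma/\Gamma_0$ either is bounded or tends to infinity.

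In the first case, pass to a subsequence along which $\Gamma_0=x_j^{d_j-1}$ for a fixed $j$. Then $x_j\to\infty$. By Lemma~\ref{L:key}~(i), the only monomial of $\varphi$ divisible by $x_j^{d_j}$ is $x_j^{d_j}$ itself. So the leading coefficient of the nonnegative polynomial $\sigma\mapsto H_{jj}(\xi_j(\sigma x_j))$ is a fixed positive multiple of $x_j^{d_j-2}$. Equivalence of norms gives
\[
D_{jj}=x_j\int_0^1H_{jj}(\xi_j(\sigma x_j))\,d\sigma\ge x_j^{d_j-1}/C=\Gamma_0/C,
\]
as required.

In the second case, pass to a subsequence along which $\Gamma=x_a^3x_c^2$ for a fixed $(a,c)\in\mathcal P$. Since $x_a^7$ and $x_c^3$ are $o(\Gamma)$, we have $x_a^2=o(x_c)$ and $x_c=o(x_a^3)$. Therefore $x_a\to\infty$ and $c<a$.

Fix $\sigma\in(0,1]$. The monomial $x_a^2x_c^2$ occurs in $H_{aa}$, and its value at $\xi_a(\sigma x_a)$ is $\sigma^2\Gamma/x_a$. We check that every other even monomial of $H_{aa}$ is $o(\Gamma/x_a)$ at this point. Only monomials in $x_1,\dots,x_a$ matter, and Lemma~\ref{L:key}~(ii) leaves three possibilities.
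\begin{itemize}
\item A regular monomial is at most $\Gamma_0/x_a$, by \eqref{eq:regbound}.
\item A monomial $x_{a'}^2x_{c'}^2$ with $(a',c')\in\mathcal P$ and $a'<a$ is at most $\Gamma/x_{a'}$, and $x_a=o(x_{a'})$.
\item For a monomial $x_a^2x_{c'}^2$ with $(a,c')\in\mathcal P$ and $c'\ne c$, the definition of $\Gamma$ gives $x_{c'}\le x_c$. Hence $x_{c'}=o(x_c)$ by \eqref{eq:flag}.
\end{itemize}
By Lemma~\ref{L:even}~(ii), the quotient $x_aH_{aa}(\xi_a(\sigma x_a))/\Gamma$ tends to a fixed positive multiple of $\sigma^2$. Fatou's lemma gives $\liminf D_{aa}/\Gamma>0$, so $j=a$ has the required properties.

\emph{Step 4: conclusion.} By \eqref{eq:upper}, we may assume that $D_{ij}/\Gamma\to\omega_{ij}$ for all $i$ and $j$. Step 2 gives $\omega_{ij}=0$ for $i<j$. The middle inequality in \eqref{eq:upper} shows that the whole $j$-th column of $(\omega_{ij})$ vanishes when $\omega_{jj}=0$.

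Let $l$ be the least index with $\omega_{ll}>0$. By Step 3 it exists and $x_l\to\infty$. The columns before the $l$-th vanish, and the columns after it vanish in the first $l$ rows. By \eqref{eq:D}, the vector $\nabla\varphi(x)/\Gamma$ converges to a limit whose first $l-1$ coordinates are zero and whose $l$-th coordinate is $\omega_{ll}$. Thus $\nu_1=\dots=\nu_{l-1}=0$ and $\nu_l>0$. Finally, \eqref{eq:flag} gives
\[
\ip{\nu}{x}=(\nu_l+o(1))\,x_l\to+\infty.\qedhere
\]
\end{proof}

\section{Existence of a Common Lagrange Multiplier}\label{S:mult}

We return to Theorem~\ref{Main}. From here on $X=\R^n$, the spaces $Y=\R^p$ and $Z=\R^m$ carry the componentwise orders, and $\hat y=\one$. The first subsection proves assertion (i), and the second one proves assertion (iii).

\subsection{Programs of Degree at most Ten}

We first turn Theorem~\ref{T:grad} into a uniform estimate. The passage from limit directions of gradients to such an estimate follows the pattern of the asymptotic constraint qualification of Auslender and Crouzeix \cite{AC}. Here the asymptotic condition does not have to be assumed.

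\begin{proposition}\label{P:estimate}
Let $q_1,\dots,q_N$ be convex polynomials on $\R^n$ of degree at most ten. Let $\hat x$ be a point of a polyhedron $\Omega=\{x:\ip{w_l}{x}\le\gamma_l,\ 1\le l\le M\}$, and let $\delta>0$. There exists $C>0$ such that
\[
\sum_j\mu_j+\sum_l\theta_l\le C\,\Bigl\|\sum_j\mu_j\nabla q_j(x)+\sum_l\theta_lw_l\Bigr\|
\]
for all $x\in\R^n$, $\mu\in\R^N_+$ and $\theta\in\R^M_+$ satisfying the following conditions:
\begin{itemize}
\item[(a)] $q_j(x)\ge q_j(\hat x)+\delta$ whenever $\mu_j>0$;
\item[(b)] $\ip{w_l}{x}=\gamma_l$ whenever $\theta_l>0$, and the corresponding $w_l$ are linearly independent.
\end{itemize}
\end{proposition}

\begin{proof}
Suppose that the inequality fails with $C=k$ at a triple $(x^k,\mu^k,\theta^k)$, for every $k$. We may assume that the supports $J$ of $\mu^k$ and $I$ of $\theta^k$ do not depend on $k$. Put $s_j^k:=1+\|\nabla q_j(x^k)\|$, and rescale $(\mu^k,\theta^k)$ so that $\sum_j\mu^k_js^k_j+\sum_l\theta^k_l=1$. Along a subsequence,
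\[
\mu_j^ks_j^k\to\bar\mu_j,\qquad\theta^k_l\to\bar\theta_l,\qquad\nabla q_j(x^k)/s_j^k\to\nu_j,
\]
and each sequence $\nabla q_j(x^k)$ either converges or tends to infinity in norm. In the limit,
\begin{equation}\label{eq:dep}
\sum_{j\in J}\bar\mu_j\nu_j+\sum_{l\in I}\bar\theta_lw_l=0,\qquad\sum_{j\in J}\bar\mu_j+\sum_{l\in I}\bar\theta_l=1.
\end{equation}

We claim that $\ip{\nu_j}{x^k-\hat x}>0$ for $j\in J$ and large $k$. If $\|\nabla q_j(x^k)\|\to\infty$, this follows from Theorem~\ref{T:grad}. Otherwise $\nabla q_j(x^k)\to\zeta$, and $\nu_j=\zeta/(1+\|\zeta\|)$. Let $\pi$ be the projection given by Lemma~\ref{L:reduce} for $q_j$. The sequence $\pi x^k$ is bounded, and $\nabla q_j(x^k)-\zeta$ lies in the range of $\pi$. By convexity and (a),
\[
\ip{\zeta}{x^k-\hat x}=\ip{\nabla q_j(x^k)}{x^k-\hat x}+o(1)\ge q_j(x^k)-q_j(\hat x)+o(1)\ge\delta+o(1).
\]
This proves the claim.

By (b), we also have $\ip{w_l}{x^k-\hat x}\ge0$ for $l\in I$. Pairing the first equality in \eqref{eq:dep} with $x^k-\hat x$, for one large $k$, gives $\bar\mu_j=0$ for all $j\in J$. Then \eqref{eq:dep} contradicts the linear independence in (b).
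\end{proof}

To apply this estimate to a vector program, we regard the objectives as constraints. On $\R^n\times\R^p$ we consider the polyhedron $\Omega\times\R^p$ and the polynomials
\begin{equation}\label{eq:lift}
q_i(x,y):=f_i(x)-y_i\quad(1\le i\le p),\qquad q_{p+j}(x,y):=g_j(x)\quad(1\le j\le m).
\end{equation}
We take $\delta:=\frac12\min_j\hat z_j$ and the base point $(\hat x,f(\hat x)+\delta\one)$. At this point $q_i=-\delta$ and $q_{p+j}\le-2\delta$.

We also use the Frank--Wolfe type theorem of \cite{BK}: a convex polynomial which is bounded below on a nonempty set defined by finitely many convex polynomial inequalities attains its infimum there.

\begin{theorem}\label{T:ten}
Let $\Omega$ be a polyhedron, let the components of $f$ and $g$ be convex polynomials on $\R^n$ of degree at most ten, and let Assumption~\ref{A:Slater} hold. Then $L_*$ has full domain and $V(L_*)=W_{Y_+}(0)$. In particular, $(P(0))$ and $(D_{L_*})$ have the same minimal points, and $L_*$ is a Lagrange multiplier at each of them.
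\end{theorem}

\begin{proof}
Let $y$ belong to the closure of $W_{Y_+}(0)$. The infimum of $t$ subject to $t\ge0$, $x\in\Omega$, $g(x)\le0$ and $f(x)\le y+t\one$ is zero. It is attained by \cite{BK}, so $y\in W_{Y_+}(0)$. Hence the upper image is closed. By Proposition~\ref{P:global}, it remains to prove that $\kappa<\infty$.

Let $x_0$ be feasible, $y_0=f(x_0)$ and $(\mu,\lambda)\in\mathcal S(y_0)$. By \eqref{eq:S}, $\mu_jg_j(x_0)=0$ for every $j$, and $x_0$ minimizes $\ip{\lambda}{f}+\ip{\mu}{g}$ over $\Omega$. Describe $\Omega$ as in Proposition~\ref{P:estimate}. By Carath\'eodory's theorem for cones, there is $\theta\ge0$ satisfying (b) at $x_0$ such that
\[
\sum_i\lambda_i\nabla f_i(x_0)+\sum_j\mu_j\nabla g_j(x_0)+\sum_l\theta_lw_l=0.
\]
Apply Proposition~\ref{P:estimate} to the system \eqref{eq:lift} at $(x_0,y_0)$, with coefficients $(\lambda,\mu)$ and $\theta$. Condition (a) holds because every polynomial with a positive coefficient vanishes at this point. The combination of gradients equals $(0,-\lambda)$. Therefore
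\[
\sum_j\mu_j\le C\|\lambda\|\le C\ip{\lambda}{\one},
\]
with $C$ independent of $y_0$ and $(\mu,\lambda)$. Thus $\kappa\le C\max_j\hat z_j$.
\end{proof}

\subsection{A Program of Degree Twelve}

For $x=(u,v)\in\R^2\times\R^2$, where $u=(x_1,x_2)$ and $v=(x_3,x_4)$, we define
\[
\Phi(x):=\ip{u}{v}^4+\|u\|^8\|v\|^2+6\|u\|^{12}+\|v\|^6.
\]
We consider the curve $x(t):=(0,t^6,t^{14},t^{13})$, $t\ge1$.

\begin{lemma}\label{L:Phi}
The polynomial $\Phi$ is convex, and there is $K>0$ such that, for all $t\ge1$,
\begin{equation}\label{eq:Phi}
\partial_1\Phi(x(t))=4t^{71},\qquad 0<\partial_i\Phi(x(t))\le Kt^{70}\quad(i=2,3,4).
\end{equation}
\end{lemma}

\begin{proof}
Fix a direction $(h,h')\in\R^2\times\R^2$, and put $A=\|u\|$, $B=\|v\|$, $\eta=\|h\|$ and $\zeta=\|h'\|$. The second derivatives in this direction of the four terms of $\Phi$ are respectively at least
\[
-8A^3B^3\eta\zeta,\qquad 8A^6B^2\eta^2-32A^7B\eta\zeta+2A^8\zeta^2,\qquad72A^{10}\eta^2,\qquad6B^4\zeta^2.
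\]
The sum of these bounds equals
\[
2(2A^3B\eta-B^2\zeta)^2+(8A^5\eta-2A^2B\zeta)^2+2(A^4-B^2)^2\zeta^2+8A^{10}\eta^2+2B^4\zeta^2,
\]
which is nonnegative. Hence $\Phi$ is convex. Moreover,
\begin{align}
\nabla_u\Phi&=4\ip uv^3v+\bigl(8\|u\|^6\|v\|^2+72\|u\|^{10}\bigr)u,\label{eq:gradu}\\
\nabla_v\Phi&=4\ip uv^3u+\bigl(2\|u\|^8+6\|v\|^4\bigr)v.\notag
\end{align}
At $x(t)$ we have $\ip uv=t^{19}$, $\|u\|=t^6$ and $\|v\|^2\le2t^{28}$. Substitution gives \eqref{eq:Phi}.
\end{proof}

\begin{remark}
The gradients at $x(t)$ have limit direction $e_1$, while $\ip{e_1}{x(t)}=0$. So Theorem~\ref{T:grad} fails for $\Phi$. In terms of Lemma~\ref{L:key}, the polynomial $\partial_1^2\Phi$ contains $x_2^2x_3^2x_4^2$. This monomial has the new type $(6,6,12)$, and it is not regular because $4/5+3/11>1$.
\end{remark}

\begin{theorem}\label{T:twelve}
Let $\Omega=\R^4$, $f(x)=(\Phi(x),-x_2,-x_3,-x_4)$ and $g(x)=-x_1$. Then Assumption~\ref{A:Slater} holds, and every $f(x(t))$ with $t\ge1$ is a positive minimal point of $(P(0))$. If $L:\R\rightrightarrows\R^4$ is any process with $L(1)\ne\emptyset$, then for all sufficiently large $t$ it is not a weak Lagrange multiplier at $f(x(t))$.
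\end{theorem}

\begin{proof}
We can take $\hat x=e_1$. Write $\Phi_i:=\partial_i\Phi(x(t))$, and put $\lambda:=(1,\Phi_2,\Phi_3,\Phi_4)$. By \eqref{eq:Phi}, $\Phi_1$ and all the coordinates of $\lambda$ are positive. The convex function $\ip{\lambda}{f}+\Phi_1g$ is stationary at $x(t)$, and $g(x(t))=0$. Hence $x(t)$ minimizes $\ip{\lambda}{f}$ over the feasible set, which proves the first assertion.

Take $w\in L(1)$ and a number $b>\max_i|w_i|$. For $\varepsilon>0$ let $x^\varepsilon:=x(t)+\varepsilon(-1,b,b,b)$. Then $g(x^\varepsilon)=\varepsilon$, and so $f(x^\varepsilon)+\varepsilon w\in V(L)$. The last three coordinates of $f(x^\varepsilon)+\varepsilon w-f(x(t))$ are $\varepsilon(w_i-b)<0$. The first coordinate vanishes at $\varepsilon=0$, and its derivative there is at most
\[
-4t^{71}+3bKt^{70}+w_1.
\]
This is negative for large $t$. For such $t$ and small $\varepsilon$ we get $f(x^\varepsilon)+\varepsilon w<f(x(t))$.
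\end{proof}

In particular, not even a finite family of processes with full domain supplies a multiplier at every minimal point of this program.

\section{The Error Bound Version}\label{S:EB}

Proposition~\ref{P:estimate} concerns an arbitrary system of inequalities. We now use it to prove Theorem~\ref{MainEB}, and then we deduce Theorem~\ref{Main}~(ii).

\begin{theorem}\label{T:EB}
Let $q_1,\dots,q_N$ be convex polynomials on $\R^n$ of degree at most ten.
\begin{itemize}
\item[(i)] Let $\Omega$, $\hat x$, $\delta$ and $C$ be as in Proposition~\ref{P:estimate}. If $z_j\ge q_j(\hat x)+\delta$ for every $j$, then the set $S(z):=\{x\in\Omega:q_j(x)\le z_j\text{ for all }j\}$ satisfies
\[
\dist(x,S(z))\le C\max\Bigl\{0,\ \max_j\bigl(q_j(x)-z_j\bigr),\ \max_l\bigl(\ip{w_l}{x}-\gamma_l\bigr)\Bigr\}\quad\text{for all }x\in\R^n.
\]
\item[(ii)] Let $r:=\max\{0,q_1,\dots,q_N\}$, and assume only that $S:=\{x:r(x)=0\}$ is nonempty. Then there exist $C'>0$ and $\tau\in(0,1]$ such that $\dist(x,S)\le C'(r(x)+r(x)^\tau)$ for all $x\in\R^n$.
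\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $\varepsilon$ be the maximum in the statement, and let $\bar x$ be the projection of $x$ onto $S(z)$. The point $\hat x\in\Omega$ satisfies the inequalities $q_j\le z_j$ strictly. The Kuhn--Tucker theorem \cite[Theorems 28.2 and 28.3]{Rockafellar} therefore gives
\[
x-\bar x=\sum_j\mu_j\nabla q_j(\bar x)+\sum_l\theta_lw_l,
\]
where the coefficients are nonnegative and vanish for the constraints which are inactive at $\bar x$. By Carath\'eodory's theorem, we may take the $w_l$ with $\theta_l>0$ linearly independent. Then (a) and (b) hold at $\bar x$. Pairing the equality with $x-\bar x$ and using convexity, we obtain
\[
\|x-\bar x\|^2\le\sum_j\mu_j\bigl(q_j(x)-z_j\bigr)+\sum_l\theta_l\bigl(\ip{w_l}{x}-\gamma_l\bigr)\le\varepsilon\Bigl(\sum_j\mu_j+\sum_l\theta_l\Bigr)\le C\varepsilon\|x-\bar x\|.
\]

(ii) Let $J_0$ be the set of indices $j$ for which $q_j$ vanishes identically on $S$, and let $A$ be the affine hull of $S$. By averaging, we find $\hat x\in S$ with $q_j(\hat x)<0$ for all $j\notin J_0$. Each polynomial $q_j$ with $j\in J_0$ vanishes on $A$. Being convex, it is invariant under translations parallel to $A$.

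Put $r_0:=\max(\{0\}\cup\{q_j:j\in J_0\})$. If $r_0(x)=0$, then an initial part of the segment from $\hat x$ to $x$ lies in $S$, and so $x\in A$. Thus $r_0$ vanishes exactly on $A$.

Consider the affine space through $\hat x$ orthogonal to $A$. On its closed unit ball centred at $\hat x$, the continuous semialgebraic functions $r_0$ and $\|\cdot-\hat x\|$ have the same zero set. The \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $\|x-\hat x\|\le Cr_0(x)^\tau$ on this ball, for some $\tau\in(0,1]$. Outside the ball, convexity gives $\|x-\hat x\|\le Cr_0(x)$. By translation invariance,
\[
\dist(x,A)\le C\bigl(r(x)+r(x)^\tau\bigr)\quad\text{for all }x\in\R^n.
\]
Finally, $S=\{x\in A:q_j(x)\le0\text{ for }j\notin J_0\}$. Applying (i) with $\Omega=A$ and $z=0$ yields $\dist(x,S)\le C\max\{r(x),\dist(x,A)\}$, and the result follows.
\end{proof}

The Lipschitz assertion of Theorem~\ref{MainEB} is the case $\Omega=\R^n$, $z=0$ of (i). The following example gives its last assertion.

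\begin{example}\label{E:EB}
The system $\Phi(x)-s\le0$, $-x_1\le0$ in $\R^4\times\R$ has a Slater point. There are points whose residual tends to zero and whose distance to the solution set tends to infinity.
\end{example}

\begin{proof}
The point $(e_1,\Phi(e_1)+1)$ satisfies both inequalities strictly. Put $\varepsilon:=t^{-1/2}$ and $x':=x(t)-\varepsilon e_1$. The residual at $(x',\Phi(x'))$ is $\varepsilon$. By \eqref{eq:gradu}, $\partial_1\Phi(x')=(4+o(1))t^{71}$ as $t\to\infty$. Convexity then gives
\[
\Phi(x(t))-\Phi(x')\ge(4+o(1))\,\varepsilon t^{71}.
\]
Let $(x,s)$ be a solution at distance $d$ from $(x',\Phi(x'))$. We have $x_1\ge0$, and the last three coordinates of $x-x(t)$ have modulus at most $d$. By convexity and \eqref{eq:Phi},
\[
\Phi(x')+d\ge s\ge\Phi(x)\ge\Phi(x(t))-3Kt^{70}d.
\]
Hence $(1+3Kt^{70})\,d\ge(4+o(1))\,\varepsilon t^{71}$, and so $d\ge t^{1/2}/C$ for large $t$.
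\end{proof}

We finish with the remaining part of Theorem~\ref{Main}.

\begin{corollary}\label{C:penalty}
Assume the hypotheses of Theorem~\ref{T:ten}, and let $\delta:=\frac12\min_j\hat z_j$. There exists $C>0$ with the following properties.
\begin{itemize}
\item[(i)] For every $\rho>C$, the minimal solutions of $(P(0))$ are exactly the minimal solutions of $F:=f+\rho\max\{0,g_1,\dots,g_m\}\one$ on $\Omega$.
\item[(ii)] For all $z,z'\ge-\delta\one$ we have $W_{Y_+}(z')+C\|z-z'\|\one\subset W_{Y_+}(z)$. Hence the Hausdorff distance between these two upper images is at most $C\sqrt p\,\|z-z'\|$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $z\ge-\delta\one$, $x\in\Omega$ and $\varepsilon:=\max\{0,\max_j(g_j(x)-z_j)\}$. Apply Theorem~\ref{T:EB}~(i) to the system \eqref{eq:lift}, with right-hand side $(0,z)$, at the point $(x,f(x))$. We obtain $x'\in\Omega$ such that
\begin{equation}\label{eq:repair}
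g(x')\le z\qquad\text{and}\qquad f(x')\le f(x)+C\varepsilon\one.
\end{equation}

(i) Take $z=0$. If $x\in\Omega$ is infeasible, then \eqref{eq:repair} provides a feasible $x'$ with $F(x')=f(x')<F(x)$. So no infeasible point is minimal for $F$. Moreover, any value dominated by $F(x)$ at an infeasible point is strictly dominated by a feasible value. Since $F=f$ on the feasible set, the two programs have the same minimal solutions.

(ii) If $g(x)\le z'$, then $\varepsilon\le\|z-z'\|$, and the inclusion follows from \eqref{eq:repair}. Exchanging $z$ and $z'$ gives the bound on the Hausdorff distance.
\end{proof}

\end{document}
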